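\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\trunc}[1]{{\lfloor #1 \rfloor}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}

\title{Random walks with drift -- a convolution approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steland (2005) found the limit of a sequential kernel smoother applied to a
random walk, both without drift and under local drifts. We give a simpler proof.
The smoother is exactly a quotient of two convolutions, and one elementary lemma
on such quotients carries any continuous limit of the walk over to the smoother.
The null hypothesis and both rates of the drift are thus settled at once, on the
whole unit interval and for continuous nonnegative kernels. The limit laws of the
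associated stopping rules follow by monotonicity.
\end{abstract}

\maketitle

\section*{Introduction}

A random walk may move in one direction for a long time by chance alone. A rule
meant to signal the onset of a genuine drift must therefore be calibrated against
the fluctuations of the walk itself. Steland (2005) treated this problem for the
model
$$
  Y_{N,n+1} = Y_{N,n} + m_{N,n} + u_n, \qquad n = 1, \dots, N,
$$
raising an alarm when a Nadaraya--Watson average of the data seen so far exceeds a
threshold. His main result is the functional limit theorem for this average
(his Theorems 3.1 and 3.2; we use the numbering of the arXiv version). The limit
is a centered Gaussian process if there is no drift, a shifted Gaussian process for
drifts of size $N^{-1/2}$, and, on a different scale, a deterministic function for
drifts of size $1$. His Theorems 5.1 and 5.2 apply this to the time of the alarm.

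The original proof attaches the kernel weights to the walk, which gives a random
field with two time parameters. It shows by almost sure representation that this
field converges in the Skorokhod space over the square, integrates out one
parameter, and divides by the sum of the weights. The drift leads to a weighted
double sum, whose uniform convergence is taken from an earlier paper under an
additional condition (KM). For the stopping rules a theorem of Lifshits (1982) on
the law of a Gaussian supremum is invoked. We know of no other proof. Later
treatments of related statistics (Steland, 2007, 2012) also use almost sure
representation, and work on intervals bounded away from $0$.

In the present paper we pass to the limit in the walk, drift included, and treat
the smoothing as a deterministic operation. Two facts about this operation suffice:
the bound $\| g * f \| \le \|g\| \, \|f\|$ for convolutions on $[0,1]$, and the fact
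that a weighted mean of small numbers is small. No two-parameter space, almost sure
representation or double sum occurs, condition (KM) is not needed, and the three
cases share one proof. The argument also covers times near $0$, where the sum of the
weights tends to zero and the division is left unjustified in the original proof.
For the stopping rules, Lifshits's theorem is replaced by the fact that a monotone
function has only countably many jumps. We also show that Steland's
Theorem 5.2\,(ii) can fail at exceptional thresholds, and prove it at all others.

The limit formulas are Steland's, and our tools are classical. Writing sums as
integrals of step functions and applying a mapping theorem is standard in unit root
theory (e.g.\ Phillips, 1987), and Steland does so too. Isolating one normal variable
to exclude tangencies of a Gaussian process is an old device, see Ylvisaker (1968)
and Tsirelson (1975). On the continuity of first passage times see Jacod and Shiryaev
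(2003, Section VI.2) and Guillaume (2026).

Section~\ref{Model} fixes the setting and writes the smoother as a quotient of
convolutions. Section~\ref{Asymptotics} states the lemma and the functional limit
theorem, and Section~\ref{Rules} turns to the stopping rules. The proofs are in the
appendix; the first two of them make up the whole proof of the main result.

\section{Model, method, and assumptions}
\label{Model}

We write $\| \cdot \|$ for the supremum norm on $[0,1]$, $\Rightarrow$ for weak
convergence in the Skorokhod space $D[0,1]$, and $C_0$ for the set of continuous
$f : [0,1] \to \R$ with $f(0) = 0$. Skorokhod convergence to a continuous function is
the same as uniform convergence. Throughout, $0/0 = 0$, and limits are taken as
$N \to \infty$.

\subsection{The time series model}

Let $h = h_N > 0$ satisfy $N/h \to \zeta \in [1,\infty)$, and let
\begin{equation}
\label{Walk}
  Y_{N,n+1} = Y_{N,n} + h^\beta m_0( [n - t_q]/h ) + u_n, \qquad n = 1, \dots, N,
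\end{equation}
with a starting value $Y_{N,1} = o_P(N^{1/2})$, for instance zero or a single
innovation. Of the deterministic change-point $t_q$ we only require
$t_q/N \to \theta \in [0,1)$. This includes Steland's models CP1 ($t_q$ fixed,
$\theta = 0$) and CP2 ($t_q = \trunc{N\vartheta}$, $\theta = \vartheta$). We assume:
\begin{itemize}
\item[(A)] $U_N(r) = N^{-1/2} \sum_{j=1}^{\trunc{Nr}} u_j \Rightarrow \sigma B(r)$,
  where $0 < \sigma < \infty$ and $B$ is a standard Brownian motion.
\item[(M)] $m_0 : \R \to [0,\infty)$ vanishes on $(-\infty,0]$ and is piecewise
  continuous. In particular, it is locally bounded and continuous almost everywhere.
\end{itemize}
The null hypothesis is $H_0 : m_0 = 0$.

\subsection{The monitoring procedure}

The smoother and its sequential process are
$$
  \widehat{m}_n = \frac{ \sum_{i=1}^n K([i-n]/h) \, Y_{N,i} }{ \sum_{i=1}^n K([i-n]/h) },
  \quad 0 \le n \le N, \qquad\qquad
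  \widehat{m}_N(s) = \widehat{m}_{\trunc{Ns}}, \quad s \in [0,1].
$$
The control statistic is $T_N(s) = c(h,N) \, \widehat{m}_N(s)$, with the scaling factor
$c(h,N)$ given in the theorems. Our condition on the kernel is the following.
\begin{itemize}
\item[(K)] $K : \R \to [0,\infty)$ is continuous and not identically zero on
  $[-\zeta,0]$.
\end{itemize}
Steland takes $K$ to be a Lipschitz density with mean $0$ and finite variance. If
such a kernel violates (K), all his limit formulas read $0/0$. His condition (KM),
which we do not assume, asks that $I(x) = \int_0^x K(s-x) \int_0^s m_0(r) \, dr \, ds$ be
finite, continuous and somewhere above the threshold, and that
$x \mapsto K(x) \int_0^x m_0(r) \, dr$ have bounded variation.

For bounded measurable functions on $[0,1]$ put
$(g * f)(s) = \int_0^s g(s-r) f(r) \, dr$. Define
$$
  k(u) = K(-\zeta u), \qquad k_N(u) = K( -\trunc{Nu}/h ), \qquad
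  A f = \frac{k * f}{k * 1}, \qquad A_N f = \frac{k_N * f}{k_N * 1},
$$
and let $y_N(r) = Y_{N,\trunc{Nr}+1}$ be the path of the walk. If $1 \le i \le n$ and
$(i-1)/N < r < i/N$, then $y_N(r) = Y_{N,i}$ and $k_N(n/N - r) = K([i-n]/h)$. Hence we have
the exact identity
\begin{equation}
\label{Identity}
  \widehat{m}_N(s) = (A_N y_N)( \trunc{Ns}/N ), \qquad s \in [0,1].
\end{equation}

\section{Asymptotics for the smoother}
\label{Asymptotics}

All that we need to know about the smoothing is contained in a deterministic lemma.

\begin{lemma}
\label{Key}
Assume (K). If $f_N \in D[0,1]$, $f \in C_0$ and $\| f_N - f \| \to 0$, then
$Af \in C_0$ and $\| A_N f_N - A f \| \to 0$.
\end{lemma}

By (\ref{Identity}), the limit of the smoother is therefore obtained by applying $A$
to the limit of the walk. The next two theorems spell this out.

\subsection{Limit theory under the null hypothesis}

\begin{theorem}
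\label{Null}
Under (A), (K) and $H_0$,
$$
  h N^{-3/2} \, \widehat{m}_N(s) \Rightarrow \calM_\zeta(s)
  = \frac{ \sigma \int_0^s K(\zeta(r-s)) B(r) \, dr }{ \zeta \int_0^s K(\zeta(r-s)) \, dr }
  \qquad \text{in } D[0,1],
$$
and almost all paths of $\calM_\zeta$ are continuous. In particular, the fixed-sample
statistic $h N^{-3/2} \widehat{m}_N(1)$ converges in distribution to $\calM_\zeta(1)$.
\end{theorem}

\subsection{Limit theory under local drifts}

The drift enters through the functions
$$
  G(r) = \int_0^{\zeta r} m_0( t - \zeta\theta ) \, dt, \qquad
  \mu_\zeta(s) = \frac{ \int_0^s K(\zeta(r-s)) G(r) \, dr }
                      { \zeta^{3/2} \int_0^s K(\zeta(r-s)) \, dr }.
$$

\begin{theorem}
\label{Drift}
Let (A), (K) and (M) hold. Then $\mu_\zeta \in C_0$, and we have:
\begin{itemize}
\item[(i)] For $\beta = -1/2$,
  $$
    h N^{-3/2} \, \widehat{m}_N(s) \Rightarrow W_\zeta(s) = \calM_\zeta(s) + \mu_\zeta(s)
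  $$
  in $D[0,1]$, and also in $D[a,1]$ for every $a \in (0,1)$.
\item[(ii)] For $\beta = 0$, and more generally for $\beta > -1/2$,
  $$
    \sup_{0 \le s \le 1}
    \bigl| h^{1/2-\beta} N^{-3/2} \, \widehat{m}_N(s) - \mu_\zeta(s) \bigr|
    \stackrel{P}{\to} 0 .
  $$
\end{itemize}
\end{theorem}

\begin{remark}
These statements contain Theorems 3.1 and 3.2 of Steland (2005). The first
denominator in his Theorem 3.2\,(i) is printed with $K(\zeta(r-1))$, a misprint for
the $K(\zeta(r-s))$ of his proof.
\end{remark}

\section{Sequential detection rules}
\label{Rules}

Fix a threshold $c \in \R$ and a start of monitoring $a \in [0,1)$. The stopping rule
and the corresponding functional on $D[0,1]$ are
$$
  S_N^{(a)} = \inf \{ \trunc{Na} \le n \le N : T_N(n/N) > c \}, \qquad
  \varphi_a(f) = \inf \{ s \in [a,1] : f(s) > c \},
$$
with values $N$ and $1$, respectively, if the set is empty.

\subsection{Limit theory under the null hypothesis}

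\begin{theorem}
\label{StopNull}
Let (A), (K) and $H_0$ hold, and take $c(h,N) = h N^{-3/2}$.
\begin{itemize}
\item[(i)] $S_N^{(a)}/N$ converges in distribution to $\varphi_a( \calM_\zeta )$.
\item[(ii)] Let $\widehat{\sigma}_n$, $n \ge 0$, be positive random variables with
  $\widehat{\sigma}_n \to \sigma$ a.s. If $T_N(s)$ is replaced by
  $T_N^*(s) = T_N(s) / \widehat{\sigma}_{\trunc{Ns}}$, then (i) holds with $\sigma = 1$ in
  the limit.
\end{itemize}
\end{theorem}

For $a = 0$ this is Steland's Theorem 5.1, with the consistency of the scale estimator
made an explicit hypothesis. For centered i.i.d.\ innovations it is satisfied by the
root mean square of the first $n-1$ increments, set to $1$ where this is zero or
undefined. It does not follow from (A), where $\sigma^2$ is a long-run variance.

\subsection{Limit theory under local drifts}

Write $S^*(c) = \varphi_a( \mu_\zeta )$ for the asymptotic normed delay. It is a
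nondecreasing function of the threshold.

\begin{theorem}
\label{StopDrift}
Let (A), (K) and (M) hold, and take $c(h,N) = h^{1/2-\beta} N^{-3/2}$.
\begin{itemize}
\item[(i)] For $\beta = -1/2$, $S_N^{(a)}/N$ converges in distribution to
  $\varphi_a( W_\zeta )$.
\item[(ii)] For $\beta > -1/2$, $S_N^{(a)}/N \stackrel{P}{\to} S^*(c)$ whenever $S^*$ is
  continuous at $c$, hence for all but countably many $c$.
\end{itemize}
\end{theorem}

\begin{remark}
This corresponds to Steland's Theorem 5.2, where the upper limit $r$ of the inner
integral should be $\zeta r$, as in his Theorem 3.2. He states (ii) without the
continuity condition, but it cannot be dropped. Take $N = 4h$ with integer $h$,
$\beta = 0$, $t_q = 1$, $a = 1/2$, $c = 1/8$, $Y_{N,1} = 0$, i.i.d.\ $N(0,1)$ innovations,
$K(z) = \frac34 (1-z^2)^+$ and $m_0(t) = (6t(1-t))^+$. Then (KM) holds, with
$I(2) = 1/2 > c$. As $G \le 1$, we have $\mu_\zeta \le 1/8$ and $S^*(c) = 1$. On the other
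hand, $\widehat{m}_{3h}$ is a weighted mean of the $Y_{N,i}$ with $2h < i \le 3h$. It is
therefore normal with expectation $\sum_{l=0}^h m_0(l/h) = h - 1/h$ and variance at least
$2h$. Since $c(h,N) = 1/(8h)$,
$$
  P( S_N^{(a)}/N \le 3/4 ) \ge P( \widehat{m}_{3h} > h ) \to 1/2 .
$$
\end{remark}

\section*{Appendix: Proofs}

We use the continuous mapping theorem in the following textbook form (van der Vaart
and Wellner, 1996, Theorem 1.11.1; cf.\ Billingsley, 1968, Theorem 5.5).
{\em Let $E, E'$ be separable metric spaces and $E_0 \subset E$. Let
$\Phi_N : E \to E'$ be measurable and $\Phi : E_0 \to E'$, and suppose that
$\Phi_N(f_N) \to \Phi(f)$ whenever $f_N \to f \in E_0$. If $X_N$ converges weakly to a
random element $X$ with values in $E_0$, then $\Phi_N(X_N)$ converges weakly to $\Phi(X)$.}

Let $s_0$ be the largest zero in $[0,1]$ of the nondecreasing function $k * 1$. By (K),
$s_0 < 1$. The usual kernels have $K(0) > 0$ and hence $s_0 = 0$. In general $K$ vanishes on
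$(-\zeta s_0, 0]$, so that
\begin{equation}
\label{Gap}
  k(u) = 0 \ \text{ for } u < s_0, \qquad k_N(u) = 0 \ \text{ for } u < s_0 \zeta h/N .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Key}]
Since $K$ is uniformly continuous on bounded sets, $\| k_N - k \| \to 0$. By bilinearity
and the bound $\| g * f \| \le \|g\| \, \|f\|$, it follows that $k_N * f_N \to k * f$ and
$k_N * 1 \to k * 1$ uniformly, and both limits are continuous. Fix a small $\delta > 0$.
On $[s_0 + \delta, 1]$ the function $k * 1$ is bounded away from $0$, so there $Af$ is
continuous and $A_N f_N \to Af$ uniformly.

For large $N$ and all $s \le s_0 + \delta$, the numbers $Af(s)$ and $A_N f_N(s)$ are zero or
weighted means of values that $f$ and $f_N$ take on $[0,2\delta]$. Indeed, $r > 2\delta$
implies $s - r < s_0 - \delta$, so such an $r$ carries no weight by (\ref{Gap}). With
$\omega(\delta) = \sup_{[0,2\delta]} |f|$ we get
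$$
  | Af(s) | \le \omega(\delta), \qquad
  | A_N f_N(s) | \le \omega(\delta) + \| f_N - f \|, \qquad 0 \le s \le s_0 + \delta .
$$
Thus $\limsup_N \| A_N f_N - Af \| \le 2 \omega(\delta)$, which tends to $0$ with $\delta$
because $f \in C_0$. The first bound also shows that $Af$, which is zero on $[0,s_0]$,
is continuous at $s_0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Null} and \ref{Drift}]
Theorem~\ref{Null} is the case $m_0 = 0$, $\beta = -1/2$. So let $\beta \ge -1/2$,
$c(h,N) = h^{1/2-\beta} N^{-3/2}$ and $X_N = c(h,N) \, y_N$. Summing (\ref{Walk}) gives
$$
  X_N = h^{-1/2-\beta} \, \frac{h}{N} \bigl( N^{-1/2} Y_{N,1} + U_N \bigr)
        + \Bigl( \frac{h}{N} \Bigr)^{3/2} G_N,
  \qquad G_N(r) = \int_0^{\trunc{Nr}/N} g_N(v) \, dv,
$$
where $g_N(v) = (N/h) \, m_0( [ \lceil Nv \rceil - t_q ]/h )$. By (M), $g_N(v)$ converges
boundedly and almost everywhere to $g(v) = \zeta m_0( \zeta v - \zeta\theta )$. As
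$G(r) = \int_0^r g$, we obtain $\| G_N - G \| \le \int_0^1 | g_N - g | + \|g\|/N \to 0$.
By (A) and Slutsky's lemma,
$$
  X_N \Rightarrow X = 1_{\{\beta = -1/2\}} \, \sigma \zeta^{-1} B + \zeta^{-3/2} G ,
$$
and the paths of $X$ lie in $C_0$.

By (\ref{Identity}), $T_N = \Phi_N(X_N)$, where $\Phi_N(f)(s) = (A_N f)( \trunc{Ns}/N )$.
The map $\Phi_N$ is measurable, being determined by finitely many integrals of $f$. If
$f_N \to f \in C_0$, then by Lemma~\ref{Key}
$$
  \| \Phi_N(f_N) - Af \| \le \| A_N f_N - Af \| + \sup_{|s-t| \le 1/N} | Af(s) - Af(t) | \to 0 .
$$
The mapping theorem now yields
$$
  T_N \Rightarrow AX = 1_{\{\beta = -1/2\}} \, \calM_\zeta + \mu_\zeta ,
$$
where $\calM_\zeta = \sigma \zeta^{-1} AB$ and $\mu_\zeta = \zeta^{-3/2} AG$ lie in $C_0$ by the
lemma. The remaining assertions follow because evaluation at $1$, restriction to $[a,1]$
and $f \mapsto \| f - \mu_\zeta \|$ are continuous at every continuous path.
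\end{proof}

\begin{proof}[Proof of Theorems~\ref{StopNull} and \ref{StopDrift}]
As $T_N$ is constant on each interval $[n/N, (n+1)/N)$, we have
$| S_N^{(a)}/N - \varphi_a(T_N) | \le 1/N$, and it suffices to study $\varphi_a(T_N)$. The
functional $\varphi_a$ is measurable, by right-continuity of paths, and it reverses the
pointwise order. In particular, $\| T_N - \mu_\zeta \| \le \varepsilon$ implies
$S^*(c - \varepsilon) \le \varphi_a(T_N) \le S^*(c + \varepsilon)$. With
Theorem~\ref{Drift}\,(ii) this proves Theorem~\ref{StopDrift}\,(ii).

We turn to Theorem~\ref{StopDrift}\,(i), which contains Theorem~\ref{StopNull}\,(i). Write
$W = W_\zeta$, so that $T_N \Rightarrow W$. In the first two cases we show that $\varphi_a$ is
a.s.\ continuous at $W$, which suffices by the mapping theorem.

{\em Case $a > s_0$.} Write $B(r) = B^0(r) + rZ$, where $Z = B(1)$ is independent of the
bridge $B^0$. Then $W = V + Z\psi$, where $V$ is independent of $Z$ and the deterministic
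function $\psi = \sigma \zeta^{-1} A(\mathrm{id})$ is continuous and positive on $(s_0,1]$.
For fixed $V$ the function $z \mapsto \varphi_a( V + z\psi )$ is monotone, so it has at most
countably many discontinuities. By independence, $Z$ is a.s.\ not one of them. If
$\| f - W \| \le \varepsilon \min_{[a,1]} \psi$, then
$$
  \varphi_a( V + (Z + \varepsilon)\psi ) \le \varphi_a(f) \le \varphi_a( V + (Z - \varepsilon)\psi ),
$$
and a.s.\ both bounds tend to $\varphi_a(W)$ as $\varepsilon \to 0$.

{\em Case $a \le s_0$, $c \ne 0$.} Recall that $W = 0$ on $[0,s_0]$. If $c < 0$, then
$\varphi_a = a$ in a neighborhood of $W$. If $c > 0$, then $W < c$ on $[0,b]$ for some
rational $b \in (s_0,1)$, so $\varphi_a = \varphi_b$ in a neighborhood of $W$. By the first
case, a.s.\ all these countably many $\varphi_b$ are continuous at $W$.

{\em Case $a \le s_0$, $c = 0$.} Let $s_j$ decrease strictly to $s_0$. The variable
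$\calM_\zeta(s_j)$ is centered normal, nondegenerate because $\psi(s_j) > 0$, and by
(\ref{Gap}) depends only on $B$ restricted to $[0, s_j - s_0]$. The event that
$\calM_\zeta(s_j) > 0$ infinitely often thus has probability at least $1/2$, and so
probability $1$ by Blumenthal's zero-one law. Since $\mu_\zeta \ge 0$, it follows that
$\varphi_a(W) = s_0$ a.s., and the portmanteau theorem gives
$P( \sup_{[a,x]} T_N > 0 ) \to 1$ for each $x \in (s_0,1)$. Conversely, $T_N(s) = 0$ for
$s < s_0 \zeta h/N$ by (\ref{Gap}). Hence $\varphi_a(T_N) \stackrel{P}{\to} s_0$.

Finally, for Theorem~\ref{StopNull}\,(ii) put
$d_n = | \widehat{\sigma}_n^{-1} - \sigma^{-1} |$. Almost surely $d_n \to 0$ and
$\sup_n d_n < \infty$. For $0 < \delta < 1$,
$$
  \| T_N^* - T_N/\sigma \| \le \sup_{n \ge 0} d_n \cdot \sup_{[0,\delta]} |T_N|
   + \sup_{n \ge \trunc{N\delta}} d_n \cdot \| T_N \| .
$$
The second term is $o_P(1)$. In the first, $\sup_{[0,\delta]} |T_N|$ converges in
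distribution to $\sup_{[0,\delta]} |\calM_\zeta|$, which tends to $0$ a.s.\ as
$\delta \to 0$. So the left side is $o_P(1)$ and $T_N^* \Rightarrow \calM_\zeta/\sigma$. As
$T_N^*$ and $T_N$ have the same zeros, the three cases above apply to $T_N^*$.
\end{proof}

\end{document}
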